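# A Pointwise Proof of Differential Privacy for Collaborative Filtering with Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recommendations computed from user ratings can reveal those ratings. The algorithms DP-IR and DP-UR of Zhu and Sun limit this leak by sampling users and then drawing items with the exponential mechanism. Their main theorem, $(\epsilon,\epsilon\delta_0/2)$-differential privacy, rests on the advanced composition theorem. We prove it directly, for a fixed query, $0<\epsilon\le2$ and $0<\delta_0\le0.98$. This contains the whole range in which the original argument applies, and the statement for DP-IR is false when $\delta_0$ is close enough to 1. The proof takes one Taylor bound on the probability of a single outcome, recently used by Zou for another purpose, and evaluates it at two points. It uses no composition theorem, martingale, divergence or tail bound. We also recover the published accuracy bounds, with their constants, when the number of items is at most the cube of the number of users. For arbitrary item sets we prove a corrected bound and show that the published bound for DP-IR fails.

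**Keywords:** Collaborative Filtering, Differential Privacy, Exponential Mechanism, Sampling

## 1. INTRODUCTION

A collaborative filtering system suggests items to one user on the basis of what other users have rated. Its output therefore carries information about those users, and an observer who knows part of someone's history may be able to infer the rest [2].

Zhu and Sun [1] proposed an item-based algorithm (DP-IR) and a user-based algorithm (DP-UR) to prevent such inferences. Both keep each user with probability $\epsilon/2$ and then make a sequence of random draws that favour items with high scores. The main theorem says that DP-IR is $(\epsilon,\epsilon\delta_0/2)$-differentially private [1, Theorem 5]. The same is stated for DP-UR [1, Theorem 7], and each algorithm has an accuracy bound [1, Theorems 6 and 8]. The difficulty is to show that $N$ dependent draws cost only about $\sqrt N$ times as much privacy as one. In [1] this is supplied by the advanced composition theorem.

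In this paper we avoid composition altogether. Let $P_z(y)$ be the probability of a complete sequence of draws $y$ under scores $z$, and let $g$ be the change in the scores caused by one user. For $\delta_0\le0.98$ we show that every $y$ satisfies

$$P_z(y)\le 3P_{z+g}(y)+\delta_0P_{z-8\ln(1/\delta_0)g}(y).$$

The last scores need not come from any rating matrix. They still define a probability distribution, so the last term sums to $\delta_0$. Averaging over whether the user is sampled then gives the theorem. The only tool is Taylor's formula, and nothing is quoted without proof.

Two statements of [1] need a qualification.

- **Privacy.** No range for $\delta_0$ is given there. The original argument needs $\delta_0<0.78$, and ours covers $\delta_0\le0.98$. Some restriction is necessary (Proposition 1).
- **Accuracy.** With user set $U$ and item set $I$, we prove the published bounds when $|I|\le|U|^3$. In general we prove them with $\ln(|U||I|)$ in place of $\ln|U|$. The unrestricted Theorem 6 of [1] is false (Proposition 2).

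Section 1.1 reviews earlier work, and Section 2 fixes notation. Sections 3 and 4 treat the item-based and user-based algorithms. Section 5 concludes.

### 1.1 Related Work

Zhu and Sun [1] combine the privacy of the exponential mechanism [3], advanced composition [4], amplification by sampling [5, 6] and post-processing. Their proof is short because these results are cited. The proof of advanced composition in [4] bounds the expected privacy loss of each step and then applies Azuma's inequality.

The simplest complete route we know from earlier work goes through concentrated privacy. The exponential mechanism has bounded range (Durfee and Rogers [7]; see also [8]). Hoeffding's lemma turns this into a Rényi divergence bound (Cesar and Rogers [9]; Rogers and Steinke [10]). These bounds add under adaptive composition, and a tail estimate converts their sum to approximate privacy (Bun and Steinke [11]). Amplification comes last. This route is very general, but it needs an intermediate privacy notion with its own composition and conversion theorems.

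The work closest in technique is that of Zou [12, Sections 2.3–2.4]. Zou bounds the curvature of the log-probability of a whole sequence of exponential-mechanism draws, and observes that a steep slope forces a much larger probability at a distant input. Inequality (4) below is Zou's (2.12), taken along the direction $g$. Zou uses it to obtain pure privacy after adding a random perturbation to the input. Extrapolated parameters also occur in the Rényi analysis of exponential families [13].

Our contribution is the observation that one distant input, the same for all outcomes, accounts for the whole additive term of the unmodified algorithm. Compared with the route through [7, 9–11], we keep Hoeffding's lemma [14] and the usual sampling calculation. The intermediate privacy notion, its composition theorem and its conversion theorem are replaced by two substitutions in (4). The resulting constant is the same as on that route. Our accuracy proof uses the same standard ideas as [1], namely the weight comparison of [3] and an exponential moment. Its main purpose is to close a gap.

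## 2. PRELIMINARIES

Let $n=|U|$ and $d=|I|$. A rating matrix is an array $M\in\{0,1,\dots,R\}^{U\times I}$, where 0 means unrated.

The *query* is the record of the user $u$ who asks for a recommendation: the purchased set $\mathcal I_u\neq\emptyset$ and, for DP-UR, the ratings of $u$. It is a separate input and is held fixed when $M$ changes. The privacy analysis of [1] needs this convention too.

### 2.1 Differential Privacy

**Definition 1 (Neighbours).** Two rating matrices are neighbours if they differ in at most one row.

In [1] the difference must also have Euclidean norm at most $R$. We do not need this condition.

**Definition 2 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if, for all neighbours $M,M'$ and all sets $O$ of outputs,

$$\Pr[\mathcal A(M)\in O]\le e^\epsilon\Pr[\mathcal A(M')\in O]+\delta .$$

### 2.2 Exponential Mechanism

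Fix a finite nonempty set $J$ of list labels, a list length $1\le m\le d$, and parameters $0<\epsilon\le2$ and $0<\delta_0<1$. Put

$$p=\frac\epsilon2,\qquad N=m|J|,\qquad L=\ln\frac1{\delta_0},\qquad a=\frac1{\sqrt{32NL}}. \tag{1}$$

The condition $\epsilon\le2$ only says that $p$ is a probability.

**Definition 3 (Selection).** Given scores $z:J\times I\to\mathbb R$, fill the lists in a fixed order with $m$ draws each. A draw for list $i$ chooses among the items $j$ not yet in that list, with probability proportional to $e^{az(i,j)}$. The *transcript* $y=(y_1,\dots,y_N)$ is the sequence of chosen pairs $(i,j)$.

The set $A_r$ of pairs available at draw $r$ is determined by $y$ and does not depend on $z$. The probability of $y$ is

$$P_z(y)=\prod_{r=1}^N\frac{e^{az(y_r)}}{\sum_{x\in A_r}e^{az(x)}}, \tag{2}$$

and $\sum_yP_z(y)=1$ for every real array $z$.

**Lemma 1 (Hoeffding [14]).** *Let $\varphi(s)=\ln\sum_xw_xe^{s\xi_x}$, where the sum is finite, the weights $w_x$ are positive, and the numbers $\xi_x$ lie in an interval of length $b$. Then for all real $s$,*

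$$\varphi(s)\le\varphi(0)+s\varphi'(0)+s^2b^2/8 .$$

*In particular, a random variable $X$ with finitely many values in such an interval satisfies $\mathbb Ee^{sX}\le e^{s\mathbb EX+s^2b^2/8}$.*

*Proof.* The second derivative $\varphi''(s)$ is the variance of $\xi_x$ when $x$ has probability proportional to $w_xe^{s\xi_x}$. It is at most the mean squared distance from the midpoint of the interval, hence at most $b^2/4$. Apply Taylor's formula. ∎

## 3. GUARANTEES FOR ITEM-BASED RECOMMENDATION

### 3.1 Quality and Sensitivity

Take $J=\mathcal I_u$. The contribution of user $v$ and the score of a set $V$ of users are

$$c_v(i,j)=\frac{M_{vi}M_{vj}}{R^2},\qquad S_V=\sum_{v\in V}c_v .$$

The similarity of [1] is $S=S_U$. Theorems 1 and 2 use only the following property of the contributions.

> **(C)** The array $c_v$ has entries in $[0,1]$ and is determined by row $v$ and the query.

### 3.2 The Item-based Algorithm with Sampling

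DP-IR [1, Algorithms 3 and 4] has three steps.

1. Form $V$ by keeping each user independently with probability $p$.
2. Draw a transcript from $P_{S_V}$.
3. Among the listed items outside $\mathcal I_u$, return the $k$ that occur most often, or all of them if there are fewer. Ties are broken without reading $M$.

In [1] the exponent in Step 2 is written $\epsilon'S'/(2\Delta)$, with $S'=S_V/p$, $\Delta=1/p$ and $\epsilon'=1/(2\sqrt{2NL})$. This equals $aS_V$.

### 3.3 Analysis of Privacy

Put $K=\exp\left(\frac14+\frac1{64L}\right)$.

**Lemma 2 (Pointwise Bound).** *Let $z$ and $g$ be real arrays on $J\times I$, with the entries of $g$ in $[-1,1]$. Every transcript $y$ satisfies*

$$P_z(y)\le K\,P_{z+g}(y)+\delta_0\,P_{z-8Lg}(y). \tag{3}$$

*Proof.* Fix $y$ and let $f(s)=\ln P_{z+sg}(y)$. By (2), $f$ is an affine function minus $N$ functions of the kind in Lemma 1, each with $b=2a$. Since $Na^2/2=1/(64L)$,

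$$f(s)\ge f(0)+sf'(0)-\frac{s^2}{64L}\qquad\text{for all real }s. \tag{4}$$

If $f'(0)\ge-\frac14$, take $s=1$. Then $f(1)\ge f(0)-\ln K$, so $P_z(y)\le KP_{z+g}(y)$.

If $f'(0)<-\frac14$, take $s=-8L$. Then $f(-8L)\ge f(0)+2L-L$, so $P_z(y)\le\delta_0P_{z-8Lg}(y)$. ∎

**Theorem 1 (Privacy of DP-IR).** *For a fixed query, $0<\epsilon\le2$ and $0<\delta_0\le0.98$, DP-IR is $(\epsilon,\epsilon\delta_0/2)$-differentially private. This remains true if the whole transcript is released.*

*Proof.* We have $L\ge1-\delta_0\ge1/50$, so $K\le e^{33/32}<3$.

Let $M$ and $M'$ differ in row $v$, with contributions $c_v$ and $c_v'$. Fix a set $O$ of outputs and condition on $W=V\setminus\{v\}$. Let $\alpha_0,\alpha,\alpha'$ be the probabilities of $O$ under the scores $S_W$, $S_W+c_v$ and $S_W+c'_v$. The conditional probabilities of $O$ under $M$ and $M'$ are then

$$\pi=(1-p)\alpha_0+p\alpha,\qquad\pi'=(1-p)\alpha_0+p\alpha' .$$

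Apply (3) at $z=S_W+c_v$, once with $g=-c_v$ and once with $g=c'_v-c_v$. Both are allowed by (C). Multiply by the probability that $y$ leads to an output in $O$, and sum over $y$. This gives $\alpha\le3\mu+\delta_0$, where $\mu=\min(\alpha_0,\alpha')$. Since $\mu\le\alpha'$ and $\mu\le\pi'$,

$$\pi-\pi'=p(\alpha-\alpha')\le p(2\mu+\delta_0)\le\epsilon\pi'+\epsilon\delta_0/2 .$$

Use $1+\epsilon\le e^\epsilon$ and average over $W$, whose distribution is the same for both matrices. ∎

Keeping $K$ in place of 3, the same lines prove $\big(\ln(1+p(K-1)),\,p\delta_0\big)$-differential privacy for every $\delta_0\in(0,1)$. For $\delta_0\le1/e$ we have $K<4/3$, so the first parameter is below $\epsilon/6$.

### 3.4 Analysis of Error

As in [1], each draw is compared with the best choice under the true scores.

**Definition 4 (Error).** The error of draw $r$ is $\Gamma=\max_{x\in A_r}S(x)-S(y_r)$.

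**Theorem 2 (Accuracy of DP-IR).** *Let $0<\epsilon\le2$, $0<\delta_0<1$ and $t>0$. Each draw satisfies $\Pr[\Gamma\ge\tau]\le n^{-2}+e^{-t}$, where*

$$\tau=\frac{8\sqrt{2N\ln(1/\delta_0)}\,(\ln d+t)+2\sqrt{n\ln(nd)}}{\epsilon}. \tag{5}$$

*Proof.* Omit the label of the list to which the draw belongs. Put

$$T=(\ln d+t)/a,\qquad B=\sqrt{n\ln(nd)},\qquad\lambda=4B/n,$$

so that $p\tau=T+B$. Call a pair of items $(j,o)$ *bad* if $S(o)-S(j)\ge\tau$.

For a bad pair, $D_{jo}=S_V(j)-S_V(o)$ has mean at most $-p\tau$. It is the sum of the $n$ independent variables $\mathbf 1[v\in V]\,(c_v(j)-c_v(o))$, each confined to an interval of length 1. By Lemma 1,

$$\mathbb Ee^{\lambda(D_{jo}+T)}\le e^{-\lambda B+\lambda^2n/8}=(nd)^{-2}. \tag{6}$$

Now condition on $V$ and the earlier draws, and let $o$ be an available item with the largest true score. Item $j$ is drawn with probability at most

$$\min(1,e^{aD_{jo}})\le e^{-aT}+e^{\lambda(D_{jo}+T)}.$$

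The first term on the right suffices if $D_{jo}\le-T$, and the second suffices otherwise. Summing over the $j$ with $(j,o)$ bad, and then including all other bad pairs, bounds the conditional probability of $\Gamma\ge\tau$ by

$$de^{-aT}+\sum_{(j,o')\text{ bad}}e^{\lambda(D_{jo'}+T)}.$$

The set of bad pairs is not random and has at most $d^2$ elements. By (6), the expectation is at most $e^{-t}+n^{-2}$. ∎

If $d\le n^3$, then $2\sqrt{n\ln(nd)}\le4\sqrt{n\ln n}$. In that case (5) gives inequality (12) of [1] with its constants. This condition holds for both data sets used there. The asymptotic form [1, Theorem 6] follows whenever $d$ is bounded by a fixed power of $n$.

### 3.5 Discussion on the Assumptions

This section explains the two qualifications made in the introduction. The proofs above do not depend on it.

The argument of [1] requires the composition bound $\frac12+N\epsilon'(e^{\epsilon'}-1)$ to be at most 1. Since $N\epsilon'^2=1/(8L)$, this forces $\delta_0\le e^{-1/4}<0.78$. Theorem 1 therefore covers every case that the original argument covers. No argument can cover all $\delta_0<1$.

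**Proposition 1.** *Fix $\epsilon\in(0,2]$. For every $\delta_0$ sufficiently close to 1, there is an instance on which DP-IR is not $(\epsilon,\epsilon\delta_0/2)$-differentially private, even with the neighbour relation of [1].*

*Proof.* Take $R=3$, $\mathcal I_u=\{1\}$ and $m=k=1$. Put $\theta=e^{-a/18}$ and $d=\lceil1/\theta\rceil$. Let $M$ have the two rows $(1,0,\dots,0)$ and $(1,3,0,\dots,0)$. Obtain $M'$ by changing the 3 to 0.

Under $M'$, item 2 always has a lowest score, so it is returned with probability at most $1/d\le\theta$. Under $M$, if the second user is sampled, item 2 leads every other item by at least $1/9$. It is then returned with probability at least $1-(d-1)\theta^2\ge1-\theta$. Privacy would imply

$$p(1-\delta_0)\le(p+e^\epsilon)\theta .$$

As $L\to0$, the left side is asymptotic to $pL$, whereas $\theta=\exp\big(-1/(18\sqrt{32L})\big)=o(L)$. ∎

The accuracy proof in [1] bounds the sampling error of a fixed item and then applies the bound to the selected item, which depends on the sample. With many items, the conclusion itself fails.

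**Proposition 2.** *Let $\epsilon=1$, $\delta_0=1/e$ and $N=1$. There are instances of DP-IR with $n\to\infty$ and $\ln d=O(\sqrt n)$ whose error is $\Omega(n^{3/4})$ with probability tending to 1.*

On these instances, [1, Theorem 6] with $t=1$ would give error $O(\sqrt{n\ln n})$ with probability at least $1-e^{-1}-n^{-2}$.

*Proof.* Take $R=2$ and $\mathcal I_u=\{i\}$. For a large integer $b$, form $b$ pairs of blocks with $b$ users in each block. Add $h=\lfloor b^{3/2}/32\rfloor$ extra users, so that $n=2b^2+h$. Block users give $i$ the rating 1, and extra users give it the rating 2.

For each way $\sigma$ of choosing one block from every pair, create an item $j_\sigma$. It is rated 2 by the users of the chosen blocks and is otherwise unrated. Thus $d=2^b+1$, $S(i,i)=b^2/2+h$ and $S(i,j_\sigma)=b^2/2$. Every draw other than $i$ has error $h=\Theta(n^{3/4})$.

Let $X_\ell,X'_\ell$ count the sampled users in the two blocks of pair $\ell$, and put $Z_\ell=X_\ell-X'_\ell$. Choosing the block with the larger count in each pair gives

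$$\max_\sigma S_V(i,j_\sigma)-S_V(i,i)\ge\frac12\sum_\ell\max(X_\ell,X'_\ell)-\frac14\sum_\ell(X_\ell+X'_\ell)-h=\frac14\sum_\ell|Z_\ell|-h .$$

Each $Z_\ell$ is a sum of $2b$ independent uniform signs $\pm\frac12$. Hence $\mathbb EZ_\ell^2=b/2$ and $\mathbb EZ_\ell^4\le3(b/2)^2$. Hölder's inequality gives

$$\mathbb E|Z_\ell|\ge(\mathbb EZ_\ell^2)^{3/2}(\mathbb EZ_\ell^4)^{-1/2}\ge\sqrt b/3 .$$

So $\sum_\ell|Z_\ell|$ has mean at least $b^{3/2}/3$ and variance at most $b^2/2$. By Chebyshev's inequality, it is at least $b^{3/2}/4$ except with probability at most $72/b$. In that event some $j_\sigma$ leads $i$ by at least $h$. Therefore $i$ is drawn with probability at most $72/b+e^{-ah}$, which tends to 0. ∎

## 4. GUARANTEES FOR USER-BASED RECOMMENDATION

### 4.1 Preference and Sensitivity

Let $\rho_v\in[-1,1]$ be the correlation between the query and row $v$ defined in [1, equation (16)], taken as 0 when its denominator vanishes. The preference score of item $j$ is $q(j)=\sum_{v\in U}\rho_vM_{vj}/R$. Its terms may be negative, so we put

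$$c_v(j)=\rho_vM_{vj}/R+\max(0,-\rho_v)\in[0,1].$$

These contributions satisfy (C). The added term does not depend on $j$, so it changes neither the selection probabilities nor the differences between scores. This invariance is discussed in [8].

### 4.2 The User-based Algorithm with Sampling

DP-UR [1, Algorithm 5] samples $V$ as before. It then returns $k$ items drawn without replacement, item $j\in I$ having weight $\exp\big(a\sum_{v\in V}\rho_vM_{vj}/R\big)$ with $a=1/\sqrt{32kL}$.

**Theorem 3 (Privacy and Accuracy of DP-UR).** *Fix the query and let $0<\epsilon\le2$. If $0<\delta_0\le0.98$, DP-UR is $(\epsilon,\epsilon\delta_0/2)$-differentially private. For all $\delta_0\in(0,1)$ and $t>0$, the error of each draw, measured by $q$, satisfies $\Pr[\Gamma\ge\tau]\le n^{-2}+e^{-t}$, where $\tau$ is given by (5) with $N=k$.*

*Proof.* Given $V$, the output has distribution $P_{S_V}$ for a single list of length $k$ and the contributions above. The proofs of Theorems 1 and 2 apply unchanged. ∎

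This gives [1, Theorem 7] for $\delta_0\le0.98$. It gives [1, Theorem 8], with the constants of inequality (19) there, for $d\le n^3$.

## 5. CONCLUSION

For a fixed query and $\delta_0\le0.98$, the privacy of DP-IR and DP-UR follows from one inequality about a single transcript. Either changing one user leaves the transcript at least a third as likely, or a fixed extrapolation in the opposite direction makes it at least $1/\delta_0$ times as likely. Transcripts of the second kind have total probability at most $\delta_0$, because probabilities sum to one. The same Taylor estimate gives the accuracy bounds, once the sampling term accounts for the number of items.

## 6. REFERENCES

[1] X. Zhu and Y. Sun. Differential privacy for collaborative filtering recommender algorithm. ACM, 2016. doi:10.1145/2875475.2875483.

[2] J. A. Calandrino, A. Kilzer, A. Narayanan, E. W. Felten and V. Shmatikov. "You might also like:" Privacy risks of collaborative filtering. IEEE Symposium on Security and Privacy, 2011, 231–246.

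[3] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007, 94–103.

[4] C. Dwork, G. N. Rothblum and S. Vadhan. Boosting and differential privacy. FOCS, 2010, 51–60.

[5] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? FOCS, 2008.

[6] A. Smith. Differential privacy and the secrecy of the sample. 2009. https://adamdsmith.wordpress.com/2009/09/02/sample-secrecy/

[7] D. Durfee and R. Rogers. Practical differentially private top-k selection with pay-what-you-get composition. NeurIPS, 2019.

[8] J. Dong, D. Durfee and R. Rogers. Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity. arXiv:1909.13830.

[9] M. Cesar and R. Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. arXiv:2004.07223.

[10] R. Rogers and T. Steinke. A better privacy analysis of the exponential mechanism. 2021. https://differentialprivacy.org/exponential-mechanism-bounded-range/

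[11] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016. arXiv:1605.02065.

[12] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

[13] J. Geumlek, S. Song and K. Chaudhuri. Rényi differential privacy mechanisms for posterior sampling. arXiv:1710.00892.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58 (1963), 13–30.
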